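# When averaging the trajectory makes the projected gradient method converge for Lipschitz pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projected gradient method can diverge on monotone variational inequalities, and it is usually repaired by a correction step. We ask when convex averages of past iterates can do the same job. We consider methods that take a projected step from one average of the entire trajectory and evaluate the operator at another. The weights are periodic in time, have finite second moments and satisfy a connectivity condition. To each method we attach an explicit number $\sigma$. If $\sigma>0$, the method converges weakly on every solvable Lipschitz pseudo-monotone problem in a Hilbert space whose operator is sequentially weakly continuous or monotone. This holds for small constant step-sizes, and for an adaptive rule that needs no Lipschitz constant. With exponentially decaying weights and small constant step-sizes, convergence is R-linear on strongly pseudo-monotone problems. If $\sigma<0$, or if $\sigma=0$ and the method is time-invariant, every constant step-size fails on some planar problem. In particular, the plain projected gradient step, applied at a time-invariant average with finite second moment, converges on the whole class for small constant step-sizes exactly when the standard deviation of the lag exceeds its mean. Averaging over the last six iterates can achieve this, and averaging over the last five cannot.

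**Keywords:** variational inequalities; pseudo-monotone operator; projected gradient method; mean value iteration; golden ratio; weak convergence; linear rate

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15, 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality problem asks for $u^*\in C$ with

$$\langle Au^*,u-u^*\rangle\ge 0,\quad \forall u\in C. \tag{1.1}$$

We write $S$ for its solution set. The projected gradient method

$$u_n=P_C(u_{n-1}-\lambda Au_{n-1}) \tag{1.2}$$

diverges for every $\lambda>0$ when $A$ rotates the plane through a right angle. Korpelevich [1] and Popov [2] repaired this with a second projection. He [3] used a second evaluation of $A$ followed by a contraction step.

Malitsky [4] found a repair that uses one evaluation and one projection:

$$v_n=\frac{\psi-1}{\psi}u_{n-1}+\frac1\psi v_{n-1},\qquad u_n=P_C(v_n-\lambda Au_{n-1}). \tag{1.3}$$

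Here $v_n$ is a geometric average of all earlier iterates. His analysis allows $\psi$ up to the golden ratio, and Alacaoglu, Böhm and Malitsky [5] reached $\psi=2$. Soe, Tam and Vetrivel [6] recently proved that the exact range for monotone mixed variational inequalities is $1<\psi<3$. Ou, Themelis and Latafat [7] found a comparable threshold for methods that extrapolate operator values.

Zhang and Chu [8] placed the average in (1.3), and an alternating version of it, in front of He's method. They obtained weak convergence on pseudo-monotone problems for every $\psi>1$. This freedom comes from the contraction step: in terms of $v_n$, their first algorithm is He's method with its relaxation factor multiplied by $(\psi-1)/\psi$. Their work thus leads to a basic question. *Which convex combinations of the trajectory give convergence without the help of a contraction step?*

Some partial answers are known. Feeding averages back into an iteration goes back to Mann [9]. The general theory in [10] requires a quasi-nonexpansive map, which $P_C(I-\lambda A)$ need not be. Periodic averaging of gradient steps, known as Lookahead, stabilizes bilinear games [11]. Pethick, Xie and Cevher [12] proved nonlinear convergence results for it, with two inner gradient steps in the unconstrained case and with any number of them for cocoercive operators. In continuous time, Gadjov and Pavel [13] obtain damping from an exponential average of the trajectory. These results concern particular weights.

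We treat the whole family

$$v_n=\sum_{k\ge1}a_{n,k}u_{n-k},\qquad y_n=\sum_{k\ge1}b_{n,k}u_{n-k},\qquad u_n=P_C(v_n-\lambda_nc_nAy_n). \tag{1.4}$$

The convex weights and the factors $c_n>0$ are periodic in $n$ and satisfy Definition 2.2. The family contains the methods of Korpelevich and Popov, algorithm (1.3), its alternating version, and Lookahead. Our results involve one number $\sigma$, defined in (2.3).

- If $\sigma>0$, then (1.4) converges weakly under Assumption 3.1, for small constant step-sizes and for an explicit adaptive rule (Theorem 3.1).
- If, in addition, the weights decay exponentially and $A$ is $\eta$-strongly pseudo-monotone, a suitable constant step-size reaches accuracy $\varepsilon$ in $O((1+L/\eta)\log(1/\varepsilon))$ iterations (Theorem 3.2).
- If $\sigma<0$, every constant step-size fails on a linear monotone problem. If $\sigma=0$ and the method is time-invariant, every constant step-size fails on a pseudo-monotone problem (Theorems 4.1 and 4.2).
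- For time-invariant methods, the necessary and sufficient condition is therefore
$$\sum_k k^2a_k>2\Big(\sum_k ka_k\Big)\Big(\sum_k kb_k\Big). \tag{1.5}$$

For (1.3), condition (1.5) reads $\psi<3$. It can also hold when $a=b$, so the map in (1.2) need not be changed at all. For instance,

$$v_n=\tfrac67u_{n-1}+\tfrac17u_{n-6},\qquad u_n=P_C(v_n-\lambda Av_n) \tag{1.6}$$

converges weakly under Assumption 3.1 whenever $\lambda L$ is small enough.

For smooth unconstrained problems, it is familiar that a second-order term in the step-size distinguishes stable from unstable methods; see Lu [14]. Such expansions are unavailable here, since $P_C$ and $A$ are only Lipschitz and the normal vectors need not be small. We replace them with Lemma 3.3, an estimate that holds uniformly over all convex sets.

Section 2 collects the tools and defines $\sigma$. Section 3 proves convergence, and Section 4 proves the converse results. Section 5 evaluates $\sigma$ for specific methods.

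## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For $u\in C$, put
$$N_C(u)=\{\nu:\langle\nu,u-y\rangle\ge0\ \ \forall y\in C\},\qquad \operatorname{res}(u)=\operatorname{dist}(0,Au+N_C(u)).$$
The projection $P_C$ is nonexpansive, and $x-P_Cx\in N_C(P_Cx)$.

**Definition 2.1.** *The operator $A$ is pseudo-monotone if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is $\eta$-strongly pseudo-monotone, with $\eta>0$, if the same inequality implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$.*

**Lemma 2.1** (Opial; see [15]). *Let $S\neq\emptyset$. If $\|u_n-u^*\|$ converges for every $u^*\in S$ and every weak sequential cluster point of $\{u_n\}$ lies in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** (Wiener; see [16]). *If a power series has absolutely summable coefficients and no zero in the closed unit disc, then its reciprocal has absolutely summable coefficients.*

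The next lemma is a version of a standard fact (compare [8, Lemma 3.3]). We prove it because our operator is defined only on $C$.

**Lemma 2.3.** *Let $A$ be continuous and pseudo-monotone, and either monotone or sequentially weakly continuous. If $u_n\in C$, $u_n\rightharpoonup z$ and $\operatorname{res}(u_n)\to0$, then $z\in S$.*

*Proof.* We have $z\in C$ and $\liminf\langle Au_n,y-u_n\rangle\ge0$ for $y\in C$. It suffices to show that $\langle Ay,y-z\rangle\ge0$ on $C$, since we may then let $y$ tend to $z$ along segments. For monotone $A$ this is immediate.

Otherwise $Au_n\rightharpoonup Az$, and along a subsequence $\langle Au_n,u_n-z\rangle$ has a limit $l$. Then
$$\langle Au_n,y-u_n\rangle\to g(y):=\langle Az,y-z\rangle-l\ge0,\quad \forall y\in C.$$
If $g$ vanishes on $C$, then $l=0$ and $z\in S$. If not, the points with $g(y)>0$ are dense in $C$. At each of them, pseudo-monotonicity gives $\langle Ay,y-u_n\rangle\ge0$ for large $n$, so $\langle Ay,y-z\rangle\ge0$. Continuity extends this to $C$. □

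**Definition 2.2.** *An averaging scheme of period $q\ge1$ consists of probability vectors $(a_{n,k})_{k\ge1}$, $(b_{n,k})_{k\ge1}$ and numbers $c_n>0$, all $q$-periodic in $n\in\mathbb Z$, with the following properties.*

*(a) $\sum_k k^2p_k<\infty$, where $p_k=\max_n(a_{n,k}+b_{n,k})$.*

*(b) Any two integers have a common ancestor. Here $n-k$ is a parent of $n$ if $a_{n,k}>0$, and the ancestors of $n$ are $n$, its parents, their parents, and so on.*

Condition (b) holds if $a_{n,1}>0$ for all $n$. For $q=1$ it says that the support of $a$ has greatest common divisor one. The scheme has *exponential tails* if $\sum_k k^3r_0^kp_k<\infty$ for some $r_0>1$. In that case we fix such an $r_0$, and otherwise we put $r_0=1$.

**Lemma 2.4.** *There is a unique $q$-periodic sequence $h_n\ge0$ with*
$$h_j=\sum_k h_{j+k}a_{j+k,k},\qquad \sum_{n=1}^qh_n=1. \tag{2.1}$$
*Up to an additive constant, there is a unique real sequence $t_n$ with $q$-periodic increments such that*
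$$t_n=\sum_k a_{n,k}t_{n-k}+c_n. \tag{2.2}$$
*Moreover, $T:=t_{n+q}-t_n$ is positive.*

*Proof.* Consider the Markov chain that moves from $n$ to $n-k$ with probability $a_{n,k}$. Let $P$ be its transition matrix modulo $q$. By (b), $P$ has exactly one recurrent class. Hence it has a unique stationary distribution $h$, the kernel of $I-P$ consists of the constants, and the range of $I-P$ is $h^\perp$.

Write $t_n=Tn/q+\tilde t_n$ with $\tilde t$ periodic. Then (2.2) becomes
$$((I-P)\tilde t)_n=c_n-\frac Tq\sum_kka_{n,k}.$$
The right side lies in $h^\perp$ for exactly one $T$, and this $T$ is positive. □

Put $R=\{n:h_n>0\}$. This set is $q$-periodic and contains the parents of its elements. The chain above enters it almost surely.

**Definition 2.3.** *The damping coefficient of the scheme is*
$$\sigma=\sum_{n=1}^qh_n\Big[\sum_ka_{n,k}(t_n-t_{n-k})^2-2c_n\sum_kb_{n,k}(t_n-t_{n-k})\Big]. \tag{2.3}$$
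*We also put $s=\sigma\big/\sum_{n=1}^q(t_n-t_{n-1})^2$.*

The sequence $t_n$ is the clock of the method: for constant $A$ and $\lambda$ and no constraint, $u_n=-\lambda t_nA$ satisfies (1.4). If $q=1$, $c_n=1$ and $m=\sum_k ka_k$, then $t_n=n/m$ and
$$m^2\sigma=\sum_kk^2a_k-2m\sum_kkb_k. \tag{2.4}$$

**Lemma 2.5.** *For $j\le N$, let $\pi_{N,j}=\sum_{n>N}h_na_{n,n-j}$. For a real sequence $\phi$ that is bounded on left half-lines, let $[\phi]_N=\sum_{j\le N}\pi_{N,j}\phi_j$. Then*
$$[\phi]_N-[\phi]_{N-1}=h_N\Big(\phi_N-\sum_ka_{N,k}\phi_{N-k}\Big). \tag{2.5}$$
*Moreover, $\pi_{N,N}=h_N$, $\pi_{N+q,j+q}=\pi_{N,j}$ and $\pi_{N,N-j}\le\sum_{k>j}p_k$. The mass $M=\sum_j\pi_{N,j}$ is finite, positive and independent of $N$.*

*Proof.* Periodicity and the upper bound follow from the definition, and (2.1) gives $\pi_{N,N}=h_N$. For $j<N$ we have $\pi_{N-1,j}=\pi_{N,j}+h_Na_{N,N-j}$, which proves (2.5). Taking $\phi\equiv1$ shows that the mass is constant. □

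## 3. Projection algorithm based on trajectory averaging

Fix an averaging scheme. The letters $\Gamma,\Gamma_0,\Gamma_1$ denote positive constants that depend only on the scheme, and $\Gamma$ may change from line to line.

**Assumption 3.1.** *(a) The operator $A:C\to H$ is pseudo-monotone and $L$-Lipschitz continuous, and $S\ne\emptyset$.*

*(b) The operator $A$ is sequentially weakly continuous or monotone.*

In finite dimension, (b) follows from (a).

**Algorithm 3.1.** Projection algorithm based on trajectory averaging.

**Step 0:** Choose $u_0\in C$, put $u_j=u_0$ for $j<0$, and set $n=1$.

**Step 1:** Compute $v_n=\sum_ka_{n,k}u_{n-k}$ and $y_n=\sum_kb_{n,k}u_{n-k}$.

**Step 2:** Compute $u_n=P_C(v_n-\lambda_nc_nAy_n)$. Throughout the run, use either a constant step-size $\lambda_n=\lambda>0$, or
$$\lambda_n=\Big(\beta+\sum_{j=2}^n\|Ay_j-Ay_{j-1}\|^2\Big)^{-1/2} \tag{3.1}$$
with a fixed $\beta>0$.

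**Step 3:** Increase $n$ by one and return to Step 1.

**Remark 3.1.** *Each iteration uses one projection and one evaluation of $A$, at a point of $C$. Rules of the form (3.1) come from adaptive extragradient and optimistic methods [17, 18].*

We first allow an arbitrary input in place of $\lambda_nAy_n$. A *forced orbit* is a pair of sequences with $u_n=u_0\in C$ and $f_n=0$ for $n\le0$, and with $u_n=P_C(v_n-c_nf_n)$ for all $n$. The averages $v_n,y_n$ are as in Step 1. Put
$$\delta_n=u_n-u_{n-1},\qquad w_n=\frac{v_n-u_n}{c_n},\qquad \nu_n=w_n-f_n\in N_C(u_n),$$
$$D_n=h_n\Big[\sum_ka_{n,k}\|u_n-u_{n-k}\|^2-2\langle u_n-v_n,u_n-y_n\rangle\Big],$$
$$B_n=2h_nc_n\langle\nu_n,u_n-y_n\rangle\ge0.$$
For $1\le r\le r_0$, let
$$E_N=\sum_{n\le N}r^n\|\delta_n\|^2,\qquad F_N=\sum_{n\le N}r^n\|f_n-f_{n-1}\|^2.$$
The Cauchy–Schwarz inequality gives
$$\sum_{n\le N}r^n\|u_n-u_{n-k}\|^2\le k^2r^kE_N. \tag{3.2}$$
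By convexity of $\|\cdot\|^2$, it follows that
$$\sum_{n\le N}r^n\big(\|u_n-v_n\|^2+\|u_n-y_n\|^2+\|y_n-y_{n-1}\|^2+|D_n|\big)\le\Gamma_0E_N. \tag{3.3}$$

**Lemma 3.1.** *For a forced orbit and $u^*\in C$, let $V_n=\sum_{j\le n}\pi_{n,j}\|u_j-u^*\|^2$. Then $V_n=M\|u_0-u^*\|^2$ for $n\le0$, and*
$$V_n-V_{n-1}=-D_n+B_n-2h_nc_n\big(\langle f_n,y_n-u^*\rangle+\langle\nu_n,u_n-u^*\rangle\big). \tag{3.4}$$

*Proof.* Apply (2.5) and expand $\|u_{n-k}-u^*\|^2$ around $u_n$. This gives
$$V_n-V_{n-1}=h_n\Big[2\langle u_n-v_n,u_n-u^*\rangle-\sum_ka_{n,k}\|u_n-u_{n-k}\|^2\Big]=-D_n+2h_n\langle u_n-v_n,y_n-u^*\rangle.$$
Now substitute $u_n-v_n=-c_n(f_n+\nu_n)$. □

For a uniform motion $u_n=t_nd$, the sums of $D_n$ and of $s\|\delta_n\|^2$ over a period are both $\sigma\|d\|^2$. We will show that this agreement holds approximately, after summation, for every orbit with slowly varying input. The proof rests on a rigidity property.

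**Lemma 3.2.** *Let $(U_n)_{n\in\mathbb Z}$ be a sequence in a Hilbert space whose increments are bounded on left half-lines. Put $W_n=(\sum_ka_{n,k}U_{n-k}-U_n)/c_n$ and $e_n=U_n-U_{n-q}$. Suppose that*
$$\langle W_n-W_j,U_n-U_j\rangle\ge0\quad\text{and}\quad\|e_n\|\ge\|e_{n-q}\|,\qquad\forall n,j\in\mathbb Z. \tag{3.5}$$
*Then there are vectors $U,d$ such that $U_n=U+t_nd$ and $W_n=-d$ for all $n$.*

*Proof.* By periodicity of the scheme,
$$e_n=\sum_ka_{n,k}e_{n-k}-c_n(W_n-W_{n-q}).$$
The first condition in (3.5) gives $\|e_n\|^2\le\sum_ka_{n,k}\langle e_{n-k},e_n\rangle$. With $\phi_n=\|e_n\|^2$, identity (2.5) therefore yields
$$[\phi]_n-[\phi]_{n-1}\le-h_n\sum_ka_{n,k}\|e_n-e_{n-k}\|^2.$$
The second condition gives $[\phi]_n\ge[\phi]_{n-q}$. Hence $e_n=e_j$ whenever $n\in R$ and $j$ is a parent of $n$. By Definition 2.2(b), $e_n$ is constant on $R$. Write its value as $Td$.

Put $\xi_n=U_n-t_nd$ and $\zeta_n=W_n+d$. By (2.2) and (3.5),
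$$\xi_n-\sum_ka_{n,k}\xi_{n-k}=-c_n\zeta_n,\qquad\langle\zeta_n-\zeta_j,\xi_n-\xi_j+(t_n-t_j)d\rangle\ge0. \tag{3.6}$$
Both $\xi$ and $\zeta$ are $q$-periodic on $R$. Let $n,j\in R$, and shift $j$ by arbitrary positive and negative multiples of $q$. Then (3.6) forces $\langle\zeta_n-\zeta_j,d\rangle=0$, and so
$$\langle\zeta_n-\zeta_j,\xi_n-\xi_j\rangle\ge0,\quad \forall n,j\in R. \tag{3.7}$$
Stationarity of $h$ and the first relation in (3.6) give
$$\sum_{n=1}^qh_nc_n\zeta_n=0,\qquad\sum_{n=1}^qh_nc_n\langle\zeta_n,\xi_n\rangle=-\frac12\sum_{n=1}^qh_n\sum_ka_{n,k}\|\xi_n-\xi_{n-k}\|^2.$$
Multiply (3.7) by $h_nc_nh_jc_j$ and sum over $1\le n,j\le q$. By the first identity, the left side of the second identity is nonnegative. Thus $\xi$ is constant on $R$, again by Definition 2.2(b). After a translation, $\xi=\zeta=0$ on $R$.

Now let $n$ be arbitrary and let $j$ range over $R$ in (3.6). Since $t_j$ is unbounded in both directions, $\langle\zeta_n,d\rangle=0$ and $\langle\zeta_n,\xi_n\rangle\ge0$. The first relation in (3.6) then gives
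$$\|\xi_n\|\le\sum_ka_{n,k}\|\xi_{n-k}\|.$$
The sequence $\xi$ is bounded on left half-lines, because its increments are bounded there and it vanishes on $R$. Iterate the last inequality along the Markov chain, which enters $R$ almost surely. We obtain $\xi_n=0$ for all $n$, and hence $\zeta_n=0$. □

**Lemma 3.3.** *For every $\varepsilon>0$ there is $K\ge1$, depending only on $\varepsilon$ and the scheme, such that*
$$\Theta_N:=\Big|\sum_{n\le N}r^n\big(D_n-s\|\delta_n\|^2\big)\Big|+\sum_{n\le N}r^nB_n\le\varepsilon E_N+KF_N \tag{3.8}$$
*for all $H$ and $C$, all forced orbits, all $N$, and all $1\le r\le\min\{r_0,1+1/K\}$.*

*Proof.* Suppose that there is a counterexample for each positive integer $K$. We suppress its dependence on $K$. All limits below are taken as $K\to\infty$, so $r\to1$.

*Normalization.* Replace $f_n$ by $f_N$ for $n>N$ and recompute the later iterates. This does not affect (3.8). Shift time by a multiple of $q$ and pass to a subsequence, so that $N$ is fixed. After a translation, $u_n=f_n=0$ for all sufficiently negative $n$. Finally, rescale $C$, $u$ and $f$ so that $E_N+F_N=1$. Then
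$$\Theta_N>\varepsilon E_N+KF_N\ge\min\{\varepsilon,1\}. \tag{3.9}$$

*Lifting.* For a sequence $g$ that vanishes in the far past, put
$$\hat g_n=\big(r^{-qj/2}g_{n-qj}\big)_{j\ge0}\in\ell^2(H).$$
By periodicity, the linear relations among $u,v,y,w,f,\nu$ also hold for their lifts. In addition, $\langle\hat\nu_n,\hat u_n-\hat u_j\rangle\ge0$ for all $n,j$. Let $\hat D_n,\hat B_n$ be the expressions $D_n,B_n$ evaluated on the lifts, and let $J=\{N-q+1,\dots,N\}$. Then
$$\Theta_N=\Big|\sum_{n\in J}r^n\big(\hat D_n-s\|\hat\delta_n\|^2\big)\Big|+\sum_{n\in J}r^n\hat B_n, \tag{3.10}$$
$$0\le\hat B_n\le2h_nc_n\sum_kb_{n,k}\langle\hat\nu_n-\hat\nu_{n-k},\hat u_n-\hat u_{n-k}\rangle. \tag{3.11}$$

*Bounds.* We have $\|\hat f_n-\hat f_{n-1}\|\le r^{-n/2}\sqrt{F_N}$ for all $n$. For $n\le N$, we also have $\|\hat\delta_n\|\le r^{-n/2}$, and therefore
$$\|\hat u_n-\hat u_{n-k}\|\le kr^{(k-n)/2},\qquad \|\hat w_n\|\le\Gamma r^{-n/2}.$$
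Recall that $\hat\nu=\hat w-\hat f$. For $n\in J$, the $k$-th term of (3.11) is thus at most $\Gamma p_kk^2r_0^k$, which is summable. Together with (3.3), this gives $\Theta_N\le\Gamma$. By (3.9), $F_N\to0$.

Nonexpansiveness of $P_C$ gives
$$\|\hat u_n-\hat u_{n-q}\|\le\sum_ka_{n,k}\|\hat u_{n-k}-\hat u_{n-k-q}\|+c_n\|\hat f_n-\hat f_{n-q}\|.$$
By induction, $\|\hat\delta_n\|$ is bounded in $K$ for each fixed $n>N$ as well.

*Passage to the limit.* Along a diagonal subsequence, all inner products $\langle\hat\delta_n,\hat\delta_j\rangle$ converge. The limit is a positive semidefinite kernel. It is therefore the Gram kernel of the increments of a sequence $(U_n)$ in some Hilbert space, and these increments have norm at most one for $n\le N$. By the bounds above, we may pass to the limit term by term in the series over $k$.

Since $\langle\hat\nu_n-\hat\nu_j,\hat u_n-\hat u_j\rangle\ge0$ and $\|\hat f_n-\hat f_j\|\to0$, the first condition in (3.5) holds. The second follows from $\|\hat g_n\|^2\ge r^{-q}\|\hat g_{n-q}\|^2$, applied to $g_n=u_n-u_{n-q}$. Lemma 3.2 gives $U_n=U+t_nd$ and $W_n=-d$.

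Consequently, the first term of (3.10) tends to $\big|\sigma\|d\|^2-\sigma\|d\|^2\big|=0$. The right side of (3.11) tends to zero because $W_n$ is constant. Hence $\Theta_N\to0$, contrary to (3.9). □

**Theorem 3.1.** *Let $\sigma>0$. There is $\mu_0>0$, depending only on the scheme, with the following property. Suppose that Assumption 3.1 holds, and that Algorithm 3.1 uses either a constant step-size with $\lambda L\le\mu_0$ or rule (3.1) with any $\beta>0$. Then $\{u_n\}$ converges weakly to a point of $S$, and $\sum_{n\ge1}\operatorname{res}(u_n)^2<\infty$. For the constant step-size,*
$$\sum_{n\ge1}\operatorname{res}(u_n)^2\le\Gamma\big(\lambda^{-2}\operatorname{dist}(u_0,S)^2+\|Au_0\|^2\big). \tag{3.12}$$

*Proof.* The iterates form a forced orbit with $f_n=\lambda_nAy_n$ for $n\ge1$. Fix $u^*\in S$. Both inner products in (3.4) are nonnegative, the first by pseudo-monotonicity. Take $K$ from Lemma 3.3 with $\varepsilon=s/4$. For $r=1$ we obtain
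$$V_N+\tfrac{3s}4E_N\le V_0+KF_N. \tag{3.13}$$
For each $n$, let $n'$ be the largest element of $R$ not exceeding $n$. Then $n-n'<q$ and $h_{n'}\|u_{n'}-u^*\|^2\le V_{n'}$. By (3.2) and (3.3),
$$\|u_n-u^*\|^2+\|y_n-u^*\|^2\le\Gamma(V_{n'}+E_n). \tag{3.14}$$

*Constant step-size.* By (3.3), for every $r\in[1,r_0]$,
$$F_N\le r\lambda^2\|Au_0\|^2+\Gamma_0\lambda^2L^2E_N. \tag{3.15}$$
Put $\mu_0=(s/(4K\Gamma_0))^{1/2}$. Then (3.13) gives
$$V_N+\tfrac s2E_N\le V_0+K\lambda^2\|Au_0\|^2. \tag{3.16}$$

*Adaptive step-size.* Let $Z_N=\max_{0\le n\le N}(V_n+E_n)$. For $n\ge2$,
$$f_n-f_{n-1}=\lambda_n(Ay_n-Ay_{n-1})-(\lambda_{n-1}-\lambda_n)Ay_{n-1}.$$
Also $\lambda_n^2\|Ay_n-Ay_{n-1}\|^2\le\log(\lambda_{n-1}^2/\lambda_n^2)$. Therefore
$$F_N\le\frac{\|Au_0\|^2}{\beta}+2\log\Big(1+\frac{\Gamma_0L^2Z_N}\beta\Big)+2\sum_{n=2}^N(\lambda_{n-1}-\lambda_n)^2\|Ay_{n-1}\|^2.$$
The step-sizes are positive and nonincreasing, so $\sum_n(\lambda_{n-1}-\lambda_n)^2<\infty$. By (3.14), $\|Ay_n\|^2\le2\|Au^*\|^2+\Gamma L^2Z_N$ for $n\le N$. If $Z_N\to\infty$, dominated convergence gives $F_N=o(Z_N)$. This contradicts
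$$\min\{1,3s/4\}Z_N\le V_0+KF_N,$$
which follows from (3.13). Hence $Z_N$ is bounded, and (3.1) and (3.3) give $\inf_n\lambda_n>0$.

*Convergence.* In both cases $\{u_n\}$, $\{E_N\}$ and $\{F_N\}$ are bounded. Since $w_n/\lambda_n-Ay_n\in N_C(u_n)$,
$$\operatorname{res}(u_n)\le L\|u_n-y_n\|+\frac{\|u_n-v_n\|}{c_n\lambda_n}.$$
The residuals are square summable by (3.3), and (3.16) gives (3.12). By Lemma 2.3, all weak sequential cluster points lie in $S$.

By (3.3) and (3.8), $\sum_n(|D_n|+B_n)<\infty$. Since $0\le V_n\le V_{n-1}+|D_n|+B_n$, the sequence $V_n$ converges. Moreover $\delta_n\to0$, so Lemma 2.5 and dominated convergence give $V_n-M\|u_n-u^*\|^2\to0$. Thus $\|u_n-u^*\|$ converges for every $u^*\in S$, and Lemma 2.1 applies. □

**Theorem 3.2.** *Suppose that $\sigma>0$ and the scheme has exponential tails. Let $A$ be $L$-Lipschitz and $\eta$-strongly pseudo-monotone, and let $u^*\in S$. For a constant step-size with $\lambda L\le\mu_0$,*
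$$\|u_n-u^*\|^2\le\Gamma\big(\|u_0-u^*\|^2+\lambda^2\|Au_0\|^2\big)\big(1+\gamma_0\min\{1,\lambda\eta\}\big)^{-n},$$
*where $\gamma_0>0$ depends only on the scheme.*

*Proof.* Keep $K$ and $n'$ from the preceding proof, and let $1\le r\le\min\{r_0,1+1/K\}$. Put
$$Y_N=\sum_{n=1}^Nr^nh_nc_n\|y_n-u^*\|^2.$$
Now $\langle f_n,y_n-u^*\rangle\ge\lambda\eta\|y_n-u^*\|^2$ for $n\geq 1$. Multiply (3.4) by $r^n$, sum, and use (3.8) and (3.15). We get
$$r^NV_N+\tfrac s2E_N+2\lambda\eta Y_N\le V_0+Kr_0\lambda^2\|Au_0\|^2+(r-1)\sum_{n=0}^{N-1}r^nV_n. \tag{3.17}$$
To bound the last sum, note that
$$V_n\le2M\|u_n-u^*\|^2+2\sum_{j\ge1}\Big(\sum_{k>j}p_k\Big)\|u_n-u_{n-j}\|^2,$$
$$\|u_n-u^*\|^2\le3\|u_n-u_{n'}\|^2+3\|u_{n'}-y_{n'}\|^2+3\|y_{n'}-u^*\|^2.$$
By (3.2), (3.3) and the exponential tails,
$$\sum_{n=0}^{N-1}r^nV_n\le\Gamma_1(V_0+E_N+Y_N).$$
Choose
$$\gamma_0=\min\Big\{r_0-1,\frac1K,\frac{s}{4\Gamma_1},\frac2{\Gamma_1}\Big\},\qquad r=1+\gamma_0\min\{1,\lambda\eta\}.$$
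Then (3.17) gives $r^NV_N+\frac s4E_N\le3V_0+Kr_0\lambda^2\|Au_0\|^2$. Finally, as in (3.14), $r^N\|u_N-u^*\|^2\le\Gamma(r^{N'}V_{N'}+E_N)$. □

## 4. Necessity of positive damping

In this section $C=H=\mathbb R^2$, identified with $\mathbb C$. The step-size $\lambda$ is constant, and $u_0=1$.

**Theorem 4.1.** *Let $\sigma<0$. For all $\lambda,L>0$ there is $\theta\in(0,L]$ such that Algorithm 3.1 is unbounded for the monotone operator $Au=i\theta u$.*

*Proof.* Take $u^*=0$ and $r=1$. Here $\nu_n=0$ and $\langle f_n,y_n\rangle=0$, so (3.4) gives $V_N=M-\sum_{n\le N}D_n$. Apply Lemma 3.3 with $\varepsilon=|s|/4$. Since $F_N\le\lambda^2\theta^2(1+\Gamma_0E_N)$, for small $\theta$ we have
$$V_N\ge M+\tfrac{3|s|}4E_N-K\lambda^2\theta^2(1+\Gamma_0E_N)\ge\tfrac M2+\tfrac{|s|}2E_N.$$
If the orbit were bounded, $E_N$ would be bounded. By (3.3), both $\lambda\theta c_n|y_n|=|u_n-v_n|$ and $|u_n-y_n|$ would tend to zero. Then $u_n\to0$ and $V_N\to0$, a contradiction. □

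For the boundary case we modulate the speed of the rotation. The modulation feeds energy into the method at a suitable frequency. Such a frequency exists for the same reason that explicit multistep methods cannot be A-stable (Dahlquist [19]).

**Theorem 4.2.** *Let $q=1$ and $\sigma=0$. For all $\lambda,L>0$ there is an $L$-Lipschitz pseudo-monotone operator on $\mathbb R^2$ with $S=\{0\}$ for which Algorithm 3.1 is unbounded.*

*Proof.* Absorb the constant $c_n$ into $\lambda$, and put $m=\sum_kka_k$.

*A convolution form of the method.* Let $a(x)=\sum_k a_kx^k$, $b(x)=\sum_k b_kx^k$ and $\alpha(x)=(1-a(x))/(1-x)$. The coefficients of $\alpha$ are nonnegative and sum to $m$. By Definition 2.2(b), $\alpha$ has no zero in the closed unit disc. Define
$$Q(x)=\frac{(1+x)\alpha(x)}{2m},\qquad \sum_{j\ge0}\kappa_jx^j=\frac{Q(x)-b(x)}{(1-x)\alpha(x)},\qquad\sum_{j\ge1}\gamma_jx^j=\frac{b(x)}{\alpha(x)}.$$
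The function $Q$ generates a probability distribution with mean $\sum_k k^2a_k/(2m)$. By (2.4), this equals the mean of $b$. Hence
$$\frac{Q-b}{1-x}=\frac{1-b}{1-x}-\frac{1-Q}{1-x}$$
has absolutely summable coefficients with sum zero. Lemma 2.2 gives $\kappa,\gamma\in\ell^1$, and
$$\sum_j\kappa_j=0,\qquad\kappa_0=\frac1{2m},\qquad\sum_j\gamma_j=\frac1m.$$

Let $g_n=u_n-v_n$ and $z_n=m^{-1}\sum_{j\ge0}\alpha_ju_{n-j}$. Thus $z_n$ is a convex combination of iterates. Comparing generating functions, we find
$$z_n-z_{n-1}=\frac{g_n}m,\qquad y_n=z_{n-1}-\sum_{j\ge1}\kappa_jg_{n-j},\qquad y_n-y_{n-1}=\sum_{j\ge1}\gamma_jg_{n-j}. \tag{4.1}$$

*The operator.* The continuous function $\omega\mapsto\sum_j\kappa_j\cos j\omega$ has mean $\kappa_0>0$ on $(0,\pi)$. Fix $\omega\in(0,\pi)$ at which its value $\chi$ is positive. For $\varepsilon\in(0,1)$ and a positive integer $\ell$, put $\rho=m\omega/\ell$ and
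$$\lambda Au=-i\rho\big(1+\varepsilon\cos(\ell\arg u)\big)u,\qquad A0=0.$$
This is a positive scalar function times a monotone map. Hence $A$ is pseudo-monotone, and $S=\{0\}$. Differentiation away from the origin shows that $\lambda A$ is $(2\rho+\varepsilon m\omega)$-Lipschitz. So $A$ is $L$-Lipschitz when $\varepsilon$ is small and $\ell$ is large.

Since $\langle g_n,y_n\rangle=0$, relations (4.1) give
$$|z_n|^2-|z_{n-1}|^2=\frac2m\sum_{j\ge0}\kappa_j\langle g_n,g_{n-j}\rangle. \tag{4.2}$$
Assume that $4\rho\|\kappa\|_1\le1$. Induction using $|g_n|\le2\rho|y_n|$ and (4.1) yields
$$|g_n|\le4\rho\max_{j<n}|z_j|. \tag{4.3}$$

*Growth after a record.* Call $n_0\ge0$ a record time if $|z_{n_0}|=\max_{j\le n_0}|z_j|$. We will choose $\varepsilon$, an integer $N$ and $\ell$ so that every record time satisfies
$$|z_{n_0+N}|^2\ge\Big(1+\frac{N\rho^2\varepsilon^2\chi}{4m}\Big)|z_{n_0}|^2. \tag{4.4}$$
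Since $0$ is a record time, this makes $\{z_n\}$, and hence $\{u_n\}$, unbounded.

The operator is positively homogeneous. We may therefore rescale and relabel time so that $n_0=0$, $|z_0|=1$ and $|g_j|\le4\rho$ for $j\le0$. Below, constants in $O(\cdot)$ depend only on the weights and $\omega$. Those in $O_N(\cdot)$ may also depend on $N$. For $1\le n\le N$ and large $\ell$, (4.1) and (4.3) give
$$y_n=z_0+O_N(\rho),\qquad g_n=i\rho\varphi_nz_0+O_N(\rho^2).$$
Here $\varphi_n=1+\varepsilon\cos\theta_n$ and $\theta_n=\ell\arg y_n$, with a continuous branch of the argument near $z_0$. The last relation in (4.1), together with $\ell\rho=m\omega$, gives
$$\theta_n-\theta_{n-1}=\omega+O\Big(\varepsilon+\sum_{j\ge n}|\gamma_j|\Big)+O_N(\rho),\qquad 2\le n\le N.$$
Therefore
$$\Delta:=\frac1N\Big(1+\sum_{n=2}^N|\theta_n-\theta_{n-1}-\omega|\Big)=O\Big(\varepsilon+\frac1N+\sum_j|\gamma_j|\min\{1,j/N\}\Big)+O_N(\rho). \tag{4.5}$$

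Multiplying by $1-e^{2i\omega}\ne0$ and telescoping shows that $N^{-1}\sum_{n=1}^Ne^{2i\theta_n}=O(\Delta)$. Also,
$$\frac1N\sum_{n=j+1}^N|\theta_n-\theta_{n-j}-j\omega|\le j\Delta.$$
The product formula for cosines now gives, for every $j\ge0$,
$$\frac1N\sum_{n=j+1}^N\varphi_n\varphi_{n-j}=\Lambda+\frac{\varepsilon^2}2\cos j\omega+O(\min\{1,j/N\})+\varepsilon^2O(\min\{1,(j+1)\Delta\}).$$
The number $\Lambda=1+2\varepsilon N^{-1}\sum_{n=1}^N\cos\theta_n$ does not depend on $j$.

Sum (4.2) over $1\le n\le N$. For each $j$ there are $\min\{j,N\}$ inner products with $n-j\le0$, and each is $O(\rho^2)$ for large $\ell$. The term $\Lambda$ cancels because $\sum_j\kappa_j=0$. We obtain
$$\begin{aligned}\frac{m(|z_N|^2-1)}{2N\rho^2}={}&\frac{\varepsilon^2\chi}2+\varepsilon^2O\Big(\sum_j|\kappa_j|\min\{1,(j+1)\Delta\}\Big)\\&+O\Big(\sum_j|\kappa_j|\min\{1,j/N\}\Big)+O_N(\rho).\end{aligned}$$

Since $\kappa\in\ell^1$, there is $\Delta_0>0$, independent of $\varepsilon$, $N$ and $\ell$, such that the first error is at most $\varepsilon^2\chi/8$ in absolute value when $\Delta\le\Delta_0$. Choose $\varepsilon$ small, then $N$ large, then $\ell$ large. By (4.5), we can ensure that $\Delta\le\Delta_0$ and that the other two errors are also at most $\varepsilon^2\chi/8$ each. These choices do not depend on the record time, so (4.4) holds. □

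Call a scheme *universally convergent* if there is $\mu>0$ such that Algorithm 3.1 converges weakly to a solution for every problem satisfying Assumption 3.1, every $u_0\in C$, and every constant step-size with $\lambda L\le\mu$.

**Corollary 4.1.** *An averaging scheme of period one is universally convergent if and only if (1.5) holds. Moreover, for any probability vector $a$ with finite second moment, the method*
$$v_n=\sum_ka_ku_{n-k},\qquad u_n=P_C(v_n-\lambda Av_n) \tag{4.6}$$
*is universally convergent if and only if $\sum_kk^2a_k>2(\sum_kka_k)^2$.*

*Proof.* The first statement follows from (2.4) and Theorems 3.1, 4.1 and 4.2. For the second, take $b=a$. If the support of $a$ has greatest common divisor $g>1$, then (4.6) repeats $g$ times each iterate of the method with weights $(a_{gk})_k$. The inequality is unchanged by this reduction. □

## 5. Examples

The following calculations are exact. Convergence means universal convergence, and $c_n=1$ unless stated otherwise. All the schemes have exponential tails, so Theorem 3.2 also applies whenever $\sigma>0$.

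**Example 5.1** (Shortest memory). Suppose that (4.6) uses only the last five iterates. From $\sum_ka_k(k-1)(5-k)\ge0$ we get
$$\sum_kk^2a_k\le6m-5<2m^2,$$
so the method fails. For (1.6), $m=12/7$ and $\sum_k k^2a_k=6>288/49=2m^2$. Thus six is the shortest memory with which (4.6) can converge.

**Example 5.2** (Geometric averages). The average in (1.3) has $m=\psi/(\psi-1)$ and $\sum_k k^2a_k=2m^2-m$. With $y_n=u_{n-1}$ we get $\sigma=2-3/m$, which is positive exactly when $\psi<3$. This is the threshold of [6].

With $y_n=v_n$, as in the projection step of [8], we get $\sigma=-1/m$. So the contraction step of that algorithm cannot be dropped for any $\psi$. It can be dropped if a suitable geometric average is mixed with the newest iterate. For example, with $x_0=u_0$, the method
$$x_n=\tfrac14u_{n-1}+\tfrac34x_{n-1},\qquad v_n=\tfrac23u_{n-1}+\tfrac13x_n,\qquad u_n=P_C(v_n-\lambda Av_n)$$
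has $m=2$ and $\sum_k k^2a_k=10>8$.

**Example 5.3** (Alternating averages). Let $\theta=1-1/\psi$. Following the pattern of [8], take $v_n=u_{n-1}$ for even $n$ and $v_n=\theta u_{n-1}+(1-\theta)u_{n-2}$ for odd $n$. The clock advances by $1$ at even indices and by $\theta$ at odd ones. The corresponding values of $h_n$ are $\theta/(1+\theta)$ and $1/(1+\theta)$. With $y_n=u_{n-1}$,
$$\sigma=\frac{1-2\theta-\theta^2}{1+\theta}.$$
Hence the alternating version of (1.3) converges for $1<\psi<1+1/\sqrt2$, a range that contains the golden ratio. It fails for $\psi>1+1/\sqrt2$.

**Example 5.4** (Projected Lookahead). Fix $q\ge2$ and $\alpha\in(0,1)$. Let $v_n=y_n=\alpha u_{n-1}+(1-\alpha)v_{n-q}$ when $n\equiv1\pmod q$, and let $v_n=y_n=u_{n-1}$ otherwise. Then $h_n=1/q$ and $T=\alpha q$. At an averaging step, the lag $t_n-t_{n-k}$ has mean $1$ and variance $q^2(1-\alpha)$. Hence
$$\sigma=q(1-\alpha)-1.$$
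For any number $q\ge2$ of inner projected gradient steps, the method converges if $\alpha<1-1/q$ and fails if $\alpha>1-1/q$.

**Example 5.5** (Extragradient and Popov methods). For odd $n$, take $v_n=u_{n-1}$ and $c_n=c>0$, with $y_n=u_{n-1}$ for the extragradient method or $y_n=u_{n-2}$ for Popov's method. For even $n$, take $v_n=u_{n-2}$, $y_n=u_{n-1}$ and $c_n=1$. Then $R$ is the set of even integers, and $\sigma=2c-1$ in both cases. The classical choice $c=1$ gives $\sigma=1$.

## 6. Conclusions

For the periodic averaging schemes of Definition 2.2, positive $\sigma$ gives weak convergence on all problems satisfying Assumption 3.1, with small constant step-sizes or with rule (3.1). Negative $\sigma$ rules out every constant step-size. For time-invariant schemes the criterion is exact. It shows that the unmodified projected gradient step converges when it is applied at a sufficiently dispersed average of its own trajectory.

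Two questions remain open. We have not decided the case $\sigma=0$ for periods $q>1$. Also, the constants $\mu_0$, $\gamma_0$ and $\Gamma$ come from a compactness argument and are not explicit. Rule (3.1) does not need them, but comparing the speed of different convergent schemes would require their values.

## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody*, **12** (1976), 747–756.
2. L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes*, **28** (1980), 845–848.
3. B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
4. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
5. A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.*, **24** (2023), 1–33.
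6. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975, 2026.
7. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.
8. C. Zhang, Z. Chu, New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities, *AIMS Math.*, **8** (2023), 23291–23312.
9. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506–510.
10. P. L. Combettes, L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, *SIAM J. Optim.*, **27** (2017), 2356–2380.
11. J. Ha, G. Kim, On convergence of Lookahead in smooth games, In: *International Conference on Artificial Intelligence and Statistics*, 2022.
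12. T. Pethick, W. Xie, V. Cevher, Stable nonconvex-nonconcave training via linear interpolation, In: *Advances in Neural Information Processing Systems*, **36**, 2023.
13. D. Gadjov, L. Pavel, On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information, *IEEE Trans. Automat. Control*, **68** (2023), 4539–4552.
14. H. Lu, An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems, *Math. Program.*, **194** (2022), 1061–1112.
15. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
16. W. Rudin, *Real and complex analysis*, 3rd ed., New York: McGraw-Hill, 1987.
17. K. Antonakopoulos, E. V. Belmega, P. Mertikopoulos, Adaptive extra-gradient methods for min-max optimization and games, In: *International Conference on Learning Representations*, 2021.
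18. Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos, Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium, In: *Conference on Learning Theory*, 2021.
19. G. Dahlquist, A special stability problem for linear multistep methods, *BIT*, **3** (1963), 27–43.
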